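# The limits of learned batch-sampling for Kaczmarz methods on rotationally invariant systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Yang proposed treating the sampling distribution of the block Kaczmarz method as a learnable parameter. We bound what learning can gain when the data matrix has $m$ rows and Haar-distributed left singular vectors. Speed is measured by the worst-case expected relative reduction of the squared error in one step, which determines the mean-square convergence exponent within a factor of two. Let the batch size be $q=m^{\alpha+o(1)}$ with $0<\alpha\le1$. Let the $q^{1-o(1)}$ smallest positive singular values be asymptotically equal, and let the others be arbitrary. For every fixed $c>2/\alpha-1$, with probability tending to one, no distribution on batches of $q$ rows is faster than uniform sampling of $cq$ rows. This threshold is sharp: for $1<c<2/\alpha-1$, the largest gain within this class has exponent exactly $2(1-\alpha)/(c-1)-\alpha$ in $m$. For Gaussian matrices with limiting aspect ratio different from one and batch size a fixed fraction of the rank, we obtain the limiting optimal rate in closed form, and uniform sampling attains it.

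## 1 Introduction

We study consistent linear systems
$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1.1}$$
The block Kaczmarz method selects a batch $\tau^{(k)}$ of equations at step $k$ and sets
$$x^{(k+1)}=x^{(k)}+A_{\tau^{(k)}}^\dagger\big(b_{\tau^{(k)}}-A_{\tau^{(k)}}x^{(k)}\big). \tag{1.2}$$
Strohmer and Vershynin [3] proved linear convergence for randomly chosen single rows, and Needell and Tropp [4] did so for row pavings. Gower and Richtárik [5] expressed the rate through an expected projector. They also showed that the best probabilities for a given list of batches solve a semidefinite program.

Xie and Yang [1] introduced the randomized batch-sampling Kaczmarz (RBSK) framework, in which batches of size $q$ are drawn independently from an arbitrary joint distribution $\mathbf P$. They proved scale-invariant rate bounds and proposed learning $\mathbf P$ [1, Remark 5.2]. Their later work on coordinate descent [2] reports gains from learned distributions in computed tomography.

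Rates in terms of the singular values are known for several particular samplings. Mutný, Dereziński and Krause [6] computed the rate of determinantal sampling exactly. Dereziński and Rebrova [7] and LeJeune et al. [8] analyzed Gaussian and related sketches. After randomized Hadamard preprocessing, uniform batches have comparable guarantees up to logarithmic factors [9, 10]. For least squares, Dobriban and Liu [11] showed that uniform sampling of rotationally invariant data behaves like a Haar sketch. These results do not limit the performance of a distribution that is optimized after the matrix has been seen.

### 1.1 Motivation and contributions

Two observations motivate this work. First, the bounds of [1] describe a given $\mathbf P$ and leave open how fast the best $\mathbf P$ can be. Second, symmetry does not settle this question. Even if all batches have the same law, a learner can search all $\binom mq$ of them for rare ones whose rows nearly cancel and thereby expose a slowly converging direction.

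We determine the value of this search for matrices whose law is invariant under orthogonal mixing of the rows. Write $\gamma_q^\star$ for the best one-step rate with batch size $q$, and $\gamma_q^{\rm u}$ for the rate of uniform sampling.

**1. A limit for all sampling distributions.** Let $q=m^{\alpha+o(1)}$ with $0<\alpha\le1$, and suppose that the $q^{1-o(1)}$ smallest positive singular values are asymptotically equal. For every fixed $c>2/\alpha-1$, with probability tending to one,
$$\gamma_q^\star\le\gamma_{cq}^{\rm u}. \tag{1.3}$$
For example, at $q=\sqrt m$, learning is asymptotically worth at most a tripling of the batch size. No bound on the condition number is assumed. The underlying estimate, Theorem 5.1, is non-asymptotic and applies to every spectrum.

**2. A matching example.** For $1<c<2/\alpha-1$, the ratio $\gamma_q^\star/\gamma^{\rm u}_{cq}$ is at most $m^{2(1-\alpha)/(c-1)-\alpha+o(1)}$ under the same assumptions. Gaussian matrices with two column scales come arbitrarily close to this exponent. The bounds of [1] miss this gain for every choice of their parameters.

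**3. The optimal rate for Gaussian matrices.** If $m,n,q$ grow proportionally, with $\lim n/m\ne1$ and $\lim q/\min\{m,n\}<1$, then in probability
$$\gamma_q^\star=\gamma_q^{\rm u}+o(1)=\frac{q(\sqrt m-\sqrt n)^2}{(\sqrt{mn}-q)^2}+o(1).$$

The limit (1.3) rests on a union bound over batches, as in the study of restricted isometry constants [12]. It requires tail estimates of order $\binom mq^{-1}$ that are uniform in the covariance, which we prove in Lemmas 4.1 and 4.2. The example uses the second moment method for the negatively spiked Wishart model [15, 16]. Extreme singular values over square and nearly square row submatrices, a different regime from ours, are studied in [13, 14].

### 1.2 Organization

Section 2 collects standard tools and notation. Section 3 defines the optimal rate and relates it to the bounds of [1]. Section 4 proves the main lemmas, and Section 5 proves the main theorems. Section 6 treats Gaussian test matrices, and Section 7 concludes.

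## 2 Preliminaries and Notations

### 2.1 Concentration inequalities

We use three standard facts.

**(F1)** Let $X=\sum_iw_i\chi_i^2$, where $w_i\ge0$ and the $\chi_i$ are independent standard normal variables. By [17, Lemma 1], with probability at least $1-e^{-h}$,
$$\sqrt X\le\Big(\sum_iw_i\Big)^{1/2}+\big(2h\max_iw_i\big)^{1/2}.$$

**(F2)** Suppose that a function of $q$ independent arguments changes by at most one when one argument changes. Then it deviates from its mean by more than $uq$ with probability at most $2e^{-2u^2q}$. If $w$ is uniform on the unit sphere of $\mathbb R^q$ and $0\preceq Z\preceq I$, then $|w^\top Zw-\operatorname{tr}Z/q|>u$ with probability at most $2e^{-u^2q/C}$, where $C$ is absolute [18].

**(F3)** Let $\Gamma$ be an $m_1\times m_2$ standard Gaussian matrix with $m_1\ge m_2$. With probability at least $1-2e^{-u^2/2}$, all its singular values are within $\sqrt{m_2}+u$ of $\sqrt{m_1}$ [19]. If $m_1\ge m_2+2$, the inverse Wishart mean gives $\mathbb E\operatorname{tr}(\Gamma^\top\Gamma)^{-1}=m_2/(m_1-m_2-1)$.

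### 2.2 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\preceq$ for the Loewner order, and $x_\star=A^\dagger b$. The rank of $A$ is $d$. The positive eigenvalues of $A^\top A$ are $s_1\le\dots\le s_d$, with orthonormal eigenvectors $v_1,\dots,v_d$.

The projector onto the span of the rows indexed by $\tau$ is $\Pi_\tau=A_\tau^\dagger A_\tau$. The symbol $\mathbb E_\tau$ averages over batches with $A$ fixed. The abbreviation "w.h.p." means with probability tending to one as $m\to\infty$. Constants $C$ do not depend on $m$ and may change between occurrences.

## 3 The Optimal RBSK Rate

Repeated indices do not affect (1.2). We therefore regard a batch-sampling of size $q$ as a distribution $\mathbf P$ on nonempty subsets of $[m]$ with at most $q$ elements.

**Definition 3.1.** Put $\bar\Pi=\mathbb E_{\tau\sim\mathbf P}\Pi_\tau$, and define
$$\gamma(\mathbf P)=\min_{v\in\operatorname{range}(A^\top),\ \|v\|=1}v^\top\bar\Pi v,\qquad \gamma_q^\star=\max_{\mathbf P}\gamma(\mathbf P).$$
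For real $q'\ge1$, let $\gamma_{q'}^{\rm u}$ be the rate of uniformly sampled subsets of size $\min\{\lfloor q'\rfloor,m\}$.

These rates are unchanged by nonzero scaling of the rows. The maximizing $\mathbf P$ may depend on $A$ in any way.

The bounds of [1] use a positive diagonal matrix $D$, built from $\mathbf P$ and a diagonal scaling $S$. We need only the property
$$A^\top D^2A\preceq\bar\Pi, \tag{3.1}$$
which is [1, Lemma 4.1]. Let $\eta$ be the smallest Rayleigh quotient of $A^\top D^2A$ on $\operatorname{range}(A^\top)$, and let $\xi_\tau$ be the smallest one on $\operatorname{range}(A^\top)\cap\operatorname{null}(A_\tau)$. The convergence factors of [1] are $1-\eta$, $1-\min_\tau\xi_\tau$ and, under a covariance condition, $1-\mathbb E_\tau\xi_\tau$.

**Lemma 3.1.** *Let $\gamma=\gamma(\mathbf P)$. Then*
$$(1-\gamma)^{2k}\le\max_{x^{(0)}\in\operatorname{range}(A^\top)\setminus\{x_\star\}}\frac{\mathbb E\|x^{(k)}-x_\star\|^2}{\|x^{(0)}-x_\star\|^2}\le(1-\gamma)^k, \tag{3.2}$$
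*with equality on the right for $k=1$. If $q<d$, then $\eta\le\gamma$ and $\mathbb E_\tau\xi_\tau\le2\gamma-\gamma^2$ for every $S$.*

*Proof.* Estimate (3.2) is standard [5]. One step maps the error $e$ to $(I-\Pi_\tau)e$, whose expected squared norm is $e^\top(I-\bar\Pi)e$. The mean error after $k$ steps is $(I-\bar\Pi)^ke$, so Jensen's inequality gives the lower bound.

The inequality $\eta\le\gamma$ follows from (3.1). Let $v$ attain the minimum in Definition 3.1 and put $a_\tau=\|\Pi_\tau v\|^2$. If $a_\tau<1$, the unit vector $w=(v-\Pi_\tau v)/\sqrt{1-a_\tau}$ is admissible for $\xi_\tau$ and satisfies $(w^\top v)^2=1-a_\tau$. Hence
$$\xi_\tau\le w^\top\bar\Pi w\le\gamma(1-a_\tau)+a_\tau.$$
The resulting bound on $\xi_\tau$ also holds when $a_\tau=1$. Averaging it and using $\mathbb E_\tau a_\tau=\gamma$ finishes the proof. □

Thus $(1-\gamma_q^\star)^2$ is a lower limit both for the true asymptotic convergence factor and for all three factors of [1].

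**Definition 3.2.** A random matrix $A$ of fixed rank $d$ is *left-invariant* if $OA$ has the same law as $A$ for every orthogonal $O\in\mathbb R^{m\times m}$.

Matrices with independent $\mathcal N(0,\Sigma)$ rows are left-invariant for every $\Sigma$. So is any fixed matrix multiplied on the left by a Haar orthogonal matrix. Conditionally on $A^\top A$, a left-invariant matrix has the law of
$$U\operatorname{diag}(\sqrt{s_1},\dots,\sqrt{s_d})\,[v_1,\dots,v_d]^\top, \tag{3.3}$$
where $U$ is uniform among the $m\times d$ matrices with orthonormal columns.

**Definition 3.3.** Put $N(t)=\sum_{j=1}^d ts_j/(1+ts_j)$. For $0<\kappa<d$, define
$$\varphi(\kappa)=\frac{ts_1}{1+ts_1},\qquad\text{where } N(t)=\kappa.$$
For $\kappa\ge d$, put $\varphi(\kappa)=1$.

This is the rate of determinantal sampling with mean batch size $\kappa$ [6], and it is nondecreasing in $\kappa$. Moreover,
$$\frac{\kappa}{\varphi(\kappa)}=\sum_j\frac{s_j(1+ts_1)}{s_1(1+ts_j)}$$
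is nonincreasing in $t$. It follows that
$$\min\{1,\lambda\varphi(\kappa)\}\le\varphi(\lambda\kappa)\qquad(\lambda\ge1). \tag{3.4}$$

## 4 Main Lemmas

The first two lemmas concern a finite sum
$$K=\sum_ja_jg_jg_j^\top,\qquad a_j>0,\qquad\sum_j\frac{a_j}{1+a_j}\ge\kappa\ge q, \tag{4.1}$$
where the $g_j$ are independent standard Gaussian vectors in $\mathbb R^q$. There are more than $\kappa$ terms, so $K$ is almost surely invertible.

**Lemma 4.1.** *For $0<z\le1$,*
$$\Pr\big(\lambda_{\min}(K)\le z\kappa\big)\le e^{7\kappa}z^{(\kappa-q)/2}.$$

*Proof.* Put $\hat K=K/\kappa$, and suppose that a unit vector $v$ satisfies $v^\top\hat Kv\le z$. Consider the ellipsoid
$$\mathcal E=\{y:\|y\|^2+y^\top\hat Ky/z\le1\}.$$
Its volume is at least $z^{q/2}\det(I+\hat K)^{-1/2}$ times that of the unit ball. Every $y\in2v+\mathcal E$ satisfies $1\le\|y\|\le3$ and $y^\top\hat Ky\le9z$. Hence its direction $u=y/\|y\|$ satisfies $u^\top\hat Ku\le9z$.

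Integrate $\det(I+\hat K)^{1/2}\mathbf 1\{u^\top\hat Ku\le9z\}$ over the ball of radius 3 and take expectations. By rotational invariance, for any fixed unit vector $u$,
$$z^{q/2}\Pr\big(\lambda_{\min}(\hat K)\le z\big)\le3^q\,\mathbb E\big[\det(I+\hat K)^{1/2}\mathbf 1\{u^\top\hat Ku\le9z\}\big]. \tag{4.2}$$

Let $\hat K'$ be the compression of $\hat K$ to $u^\perp$. It is independent of $u^\top\hat Ku$. On the event on the right of (4.2), Fischer's inequality gives $\det(I+\hat K)\le10\det(I+\hat K')$. Expansion in Gram determinants, followed by Hadamard's inequality, gives
$$\mathbb E\det(I+\hat K')\le\sum_J\prod_{j\in J}\frac{(q-1)a_j}{\kappa}\le\prod_j(1+a_j),$$
where $J$ runs over all index subsets.

Next, apply Markov's inequality to $\exp(-u^\top Ku/(2z))$:
$$\Pr(u^\top\hat Ku\le9z)\le e^{9\kappa/2}\prod_j(1+a_j/z)^{-1/2}\le e^{9\kappa/2}z^{\kappa/2}\prod_j(1+a_j)^{-1/2}.$$
The last step is the weighted arithmetic–geometric mean inequality $1+a/z\ge(1+a)z^{-a/(1+a)}$.

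By independence and Jensen's inequality, the products cancel in (4.2). Its right side is therefore at most $3^q\sqrt{10}\,e^{9\kappa/2}z^{\kappa/2}\le e^{7\kappa}z^{\kappa/2}$. □

**Lemma 4.2.** *Let $\kappa\ge q+4$ and $h\ge2$, and put*
$$\zeta=\frac1\kappa\exp\Big(\frac{2h+14\kappa}{\kappa-q}\Big).$$
*With probability at least $1-3e^{-h}$,*
$$\|K^{-1}\|\le\zeta\qquad\text{and}\qquad\operatorname{tr}K^{-1}\le1+\frac{16h\zeta}{\kappa-q-1}.$$

*Proof.* Lemma 4.1 gives $\Pr(\|K^{-1}\|\ge u\zeta)\le e^{-h}u^{-2}$ for $u\ge1$. Thus the first bound fails with probability at most $e^{-h}$, and
$$\mathbb E(\|K^{-1}\|-\zeta)_+\le\zeta e^{-h}. \tag{4.3}$$

Put $T=\operatorname{tr}K^{-1}$ and $\pi_j=a_jg_j^\top K^{-1}g_j$, so that $\sum_j\pi_j=q$. Differentiation with respect to $g_j$ gives
$$\operatorname{div}(K^{-1}g_j)=T(1-\pi_j)-a_jg_j^\top K^{-2}g_j,\qquad\nabla T=-2a_jK^{-2}g_j.$$

Let $\psi$ be smooth and nondecreasing, zero on $(-\infty,1]$, and eventually constant. Put $\phi(T)=\psi(T)/(1+a_jT)$. We apply Gaussian integration by parts, as in the Stein–Haff identity [20], to the field $a_j\phi(T)K^{-1}g_j$ with the other vectors fixed. Those vectors almost surely span $\mathbb R^q$, so the field is smooth with polynomially bounded derivatives. After rearranging,
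$$\mathbb E[\psi(T)\pi_j]=\mathbb E\Big[\psi(T)\frac{a_jT}{1+a_jT}-a_j^2\phi(T)\,g_j^\top K^{-2}g_j-2a_j^2\phi'(T)\,g_j^\top K^{-3}g_j\Big].$$
Each term in this identity is bounded.

Now use $a_j\phi\le\psi/T$ and $a_j\phi'\le\psi'/T$, and sum over $j$. We have
$$\sum_ja_jg_j^\top K^{-2}g_j=T,\qquad\sum_ja_jg_j^\top K^{-3}g_j=\operatorname{tr}K^{-2}\le T\|K^{-1}\|.$$
Since $T\ge1$ wherever $\psi(T)\neq0$, condition (4.1) yields
$$(\kappa-q-1)\,\mathbb E\psi(T)\le2\,\mathbb E\big[\psi'(T)\|K^{-1}\|\big]. \tag{4.4}$$

Set $\ell=8\zeta/(\kappa-q-1)$. For $u\ge1$, let $\psi$ rise from 0 to 1 on $[u,u+\ell]$ with $\psi'\le2/\ell$. Then (4.3) and (4.4) give
$$\Pr(T\ge u+\ell)\le\tfrac12\big(\Pr(T\ge u)+e^{-h}\big).$$
Iterating $\lfloor2h\rfloor$ times from $u=1$ shows that $\Pr(T\ge1+2h\ell)\le2^{1-2h}+e^{-h}\le2e^{-h}$. □

The next lemma is used for uniform sampling.

**Lemma 4.3.** *Let $A$ have the form (3.3) with $A^\top A$ fixed, and let $q\le d$ and $0<\theta<1$. There is a nonrandom $\nu>0$ such that, for every fixed $\tau$ of size $q$ and every $i\in\tau$, the matrix $Z=\nu(A_\tau A_\tau^\top+\nu I)^{-1}$ satisfies*
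$$\Pr(|Z_{ii}-\theta|>\theta^3)\le4e^{-\theta^6q/C},$$
*where $C$ is absolute.*

*Proof.* The matrix $A_\tau A_\tau^\top$ is almost surely invertible. Hence $\mathbb E\operatorname{tr}Z$ increases continuously from 0 to $q$ as $\nu$ runs over $(0,\infty)$. Choose $\nu$ so that this mean equals $\theta q$.

Write $AA^\top+\nu I=O\Theta O^\top$, with $O$ Haar orthogonal and $\Theta\succeq\nu I$ fixed. The rows $O_\tau$ have the law of $(\Gamma\Gamma^\top)^{-1/2}\Gamma$, where $\Gamma$ is a $q\times m$ standard Gaussian matrix. Thus $\operatorname{tr}Z$ has the law of
$$\nu\operatorname{tr}\big[(\Gamma\Theta\Gamma^\top)^{-1}\Gamma\Gamma^\top\big]=\operatorname{tr}(\nu\Theta^{-1}\Pi),$$
where $\Pi$ projects onto the row space of $\Gamma\Theta^{1/2}$. Adding a row to $\Gamma$ increases this quantity by a number in $[0,1]$. Replacing a row therefore changes it by at most one.

The law of $Z$ is invariant under orthogonal conjugation, so $Z_{ii}$ has the law of $w^\top Zw$ for an independent uniform unit vector $w$. Apply both parts of (F2) with $u=\theta^3/2$. □

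The last lemma produces many sparse combinations of rows that nearly cancel.

**Lemma 4.4.** *Let $q=m^{\alpha+o(1)}$ with $0<\alpha<1$, let $p/q\to c'>1$, and let $z=m^{-\omega}$ with $0<\omega(c'-1)<2(1-\alpha)$. Let $\Gamma_1$ be an $m\times p$ standard Gaussian matrix. W.h.p. there is a distribution on unit vectors $y\in\mathbb R^m$ with $q$ nonzero entries such that*
$$\|\Gamma_1^\top y\|^2\le2zp\ \text{ on its support},\qquad\|\mathbb E_y\,yy^\top\|_F^2\le\frac{\log m}m.$$

*Proof.* We reweight a prior that is independent of $\Gamma_1$. Fix $q$ disjoint groups of $M=\lfloor m/q\rfloor$ indices. Draw a uniform point of $[1,2]^q$ and normalize it to a unit vector $w$, so that
$$\frac1{2\sqrt q}\le w_i\le\frac2{\sqrt q}.$$
In group $i$, put the entry $\pm w_i$ at one index. All signs and indices are independent and uniform. This defines the prior on $y$.

Put
$$L_y=z^{-p/2}\exp\Big(-\frac{1-z}{2z}\|\Gamma_1^\top y\|^2\Big).$$
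This is the likelihood ratio of the model in which the columns of $\Gamma_1$ have covariance $I-(1-z)yy^\top$. For two unit vectors $y,y'$ with $\rho=y^\top y'$, a Gaussian integral gives
$$\mathbb E_{\Gamma_1}[L_yL_{y'}]=\Psi:=\big(1-(1-z)^2\rho^2\big)^{-p/2}.$$
We claim that, for independent prior draws,
$$\mathbb E\Psi=1+o(1),\qquad\mathbb E[\rho^2\Psi]=O(1/m). \tag{4.5}$$

Fix $0<\epsilon<1/(64c')$ with $\omega(c'-1)<2(1-\epsilon)(1-\alpha)$. Let $J$ count the groups in which $y$ and $y'$ use the same index. Then $\mathbb EJ=q/M$ and $\Pr(J\ge j)\le2^qM^{-j}$. We consider three ranges of $J$, for large $m$.

*(a) $J\le\epsilon q$.* Here $|\rho|\le4\epsilon\le1/2$, so $\Psi\le e^{p\rho^2}$. Given the indices and magnitudes, $\rho$ is a Rademacher sum of variance $V\le16J/q^2$, and $2pV\le1/2$. Its even moments are at most those of $\mathcal N(0,V)$. The conditional mean of $\rho^2e^{p\rho^2}$ is therefore at most
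$$V(1-2pV)^{-3/2}\le3V.$$
This range contributes $O(1/m)$ to $\mathbb E[\rho^2\Psi]$. Since $\Psi-1\le p\rho^2e^{p\rho^2}$, it contributes $O(p/m)=o(1)$ to $\mathbb E[\Psi-1]$.

*(b) $\epsilon q<J\le(1-\epsilon)q$.* The unmatched groups carry at least $\epsilon/4$ of the squared norm of each vector. Thus $|\rho|\le1-\epsilon/4$. The contribution to $\mathbb E\Psi$ is at most
$$(4/\epsilon)^{p/2}\,2^qM^{-\epsilon q}\le e^{-q}.$$

*(c) $J>(1-\epsilon)q$.* Put $X=\|w-w'\|^2/2$, which is independent of $J$. Since $|\rho|\le w^\top w'=1-X$, we have $\Psi\le\max\{z,X\}^{-p/2}$.

The cube $[1,2]^q$ has volume one and lies in the ball of radius $2\sqrt q$, whose volume is at most $C^q$. So $w$ has density at most $C^q$ with respect to the uniform law on the sphere. A cap of Euclidean radius $u$ has uniform measure at most $u^{q-1}$. Hence $\Pr(X\le u)\le C^qu^{(q-1)/2}$, and
$$\mathbb E\max\{z,X\}^{-p/2}=\frac p2\int_z^\infty u^{-p/2-1}\Pr(X\le u)\,du\le C^qz^{-(p-q+1)/2}.$$
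The contribution to $\mathbb E\Psi$ is at most
$$\exp\Big(q\log m\,\Big[\frac{\omega(c'-1)}2-(1-\epsilon)(1-\alpha)+o(1)\Big]\Big)\le e^{-q}.$$
This proves (4.5).

By (4.5), the prior average of $L_y$ has mean one and variance $o(1)$, so it tends to one in probability. Put
$$L_y'=L_y\mathbf 1\{\|\Gamma_1^\top y\|^2\le2zp\}.$$
Since $\mathbb E_{\Gamma_1}(L_y-L_y')=\Pr(\chi_p^2>2p)\to0$, the prior average of $L'_y$ is at least $1/2$ w.h.p.

The prior average of $L_y'yy^\top$ has expected squared Frobenius norm at most $\mathbb E[\rho^2\Psi]=O(1/m)$. By Markov's inequality, this squared norm is at most $(\log m)/(4m)$ w.h.p. Reweighting the prior by $L_y'$ and normalizing gives the required distribution. □

## 5 Main Theorems

Theorem 5.1 bounds the rate of every distribution, and Theorem 5.2 bounds the uniform rate from below. Theorem 5.3 compares the two. Theorem 5.4 shows that the comparison is sharp under the assumptions of (1.3).

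**Theorem 5.1.** *Let $A$ be left-invariant. Let $1\le q\le m$ and $1\le r\le d$ be integers, and let $\kappa\ge q+r+3$. Put*
$$h=q\log\frac{e^2m}q,\qquad\Lambda=\frac h{r\kappa}\exp\Big(\frac{2h+14\kappa}{\kappa-q}\Big).$$
*With probability at least $1-4e^{-q}$,*
$$\gamma_q^\star\le\frac{s_r}{s_1}\big(1+6\sqrt\Lambda\big)^2\varphi(\kappa+r). \tag{5.1}$$

*Proof.* Condition on $A^\top A$. The claim is trivial if $\kappa+r\ge d$. Otherwise choose $t$ with $N(t)=\kappa+r$ and put $a_j=ts_j$.

Fix $\tau$ of size $q$. By (3.3), the row space of $U_\tau$ is a uniform $q$-dimensional subspace of $\mathbb R^d$. In the basis $v_1,\dots,v_d$, the matrix $\Pi_\tau$ therefore has the law of the projector onto the row space of
$$[\sqrt{a_1}g_1,\dots,\sqrt{a_d}g_d],$$
where the $g_j\in\mathbb R^q$ are independent standard Gaussian vectors.

Let $B$ consist of the first $r$ columns of this matrix, and put
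$$K=\sum_{j>r}a_jg_jg_j^\top,\qquad Y=B^\top K^{-1}B.$$
The leading $r\times r$ block of the projector is $B^\top(K+BB^\top)^{-1}B=Y(I+Y)^{-1}$. The function $f(u)=u/(1+u)$ is increasing and concave, so
$$\frac1r\sum_{j\le r}\|\Pi_\tau v_j\|^2\le f\Big(\frac{\operatorname{tr}Y}r\Big)\le f\Big(\frac{a_r}r\sum_{j\le r}g_j^\top K^{-1}g_j\Big). \tag{5.2}$$

The matrix $K$ satisfies (4.1). We also have $\Lambda=h\zeta/r$ and $\kappa-q-1\ge r$. Apply Lemma 4.2, and then apply (F1) conditionally on $K$. Except with probability $4e^{-h}$,
$$\Big(\frac1r\sum_{j\le r}g_j^\top K^{-1}g_j\Big)^{1/2}\le\sqrt{1+16\Lambda}+\sqrt{2\Lambda}\le1+6\sqrt\Lambda.$$
Now $f(\lambda a_1)\le\lambda f(a_1)=\lambda\varphi(\kappa+r)$ for $\lambda\ge1$. Hence (5.2) is at most the right side of (5.1).

There are at most $(em/q)^q=e^{h-q}$ sets of size $q$. With probability at least $1-4e^{-q}$, the bound thus holds for all of them, and so for all smaller sets. On this event, (5.1) follows because every $\mathbf P$ satisfies
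$$\gamma(\mathbf P)\le\mathbb E_\tau\frac1r\sum_{j\le r}\|\Pi_\tau v_j\|^2.\qquad\square$$

**Theorem 5.2.** *For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ with the following property. If $A$ is left-invariant, $m\ge2$ and $C_\epsilon\log m\le q\le m$, then with probability at least $1-1/m$,*
$$\gamma_q^{\rm u}\ge\varphi((1-\epsilon)q).$$

*Proof.* Condition on $A^\top A$. If $q\ge d$, every $q$ rows almost surely span the row space, so $\gamma_q^{\rm u}=1$. Assume that $q<d$. Put $\theta=\epsilon/9$, take $\nu$ from Lemma 4.3, and set $G=AA^\top+\nu I$.

For any index set $\tau$, let $R_\tau$ be the inverse of the principal submatrix $G_{\tau\tau}$, padded with zeros to size $m\times m$. Then $G^{1/2}R_\tau G^{1/2}$ is an orthogonal projector, and $R_\tau^2\preceq R_\tau/\nu$. Block inversion gives, for $i\in\tau$,
$$R_\tau-R_{\tau\setminus i}=\frac{R_\tau e_ie_i^\top R_\tau}{(R_\tau)_{ii}},\qquad(I-R_{\tau\setminus i}G)e_i=\frac{R_\tau e_i}{(R_\tau)_{ii}}. \tag{5.3}$$
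The second identity follows from the first because $R_\tau Ge_i=e_i$.

Call a set $\sigma$ of size $q-1$ *good* if
$$|\nu(R_{\sigma\cup i})_{ii}-\theta|\le\theta^3\qquad\text{for all }i\notin\sigma,$$
and *bad* otherwise. For large $C_\epsilon$, Lemma 4.3 bounds the expected fraction of bad sets by $m^{-3}$. With probability at least $1-1/m$, this fraction is at most $m^{-2}$. Fix such a matrix $A$.

From now on, $\tau$ and $\sigma$ are uniform sets of sizes $q$ and $q-1$. Put
$$F=\mathbb E_\tau R_\tau,\qquad F'=\mathbb E_\sigma R_\sigma,\qquad\mu=\frac{(m-q+1)\nu}{q\theta}.$$
Let $X_\tau$ be the diagonal matrix that vanishes outside $\tau$ and has
$$(X_\tau)_{ii}=\frac{\theta\,\mathbf 1\{\tau\setminus i\text{ is good}\}}{\nu(R_\tau)_{ii}}-1\qquad(i\in\tau).$$
Summing the second identity in (5.3) over good sets, one column at a time, gives
$$\mathbb E_\sigma[\mathbf 1_{\rm good}(I-R_\sigma G)]=\mu\,\mathbb E_\tau[R_\tau(I+X_\tau)].$$
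Equivalently,
$$I-F(G+\mu I)=\mathbb E_\sigma[\mathbf 1_{\rm bad}(I-R_\sigma G)]-(F-F')G+\mu\,\mathbb E_\tau[R_\tau X_\tau]. \tag{5.4}$$

For $v\in\mathbb R^m$, put $u=(G+\mu I)v$, $a=u^\top v$ and $f=u^\top Fu$. For large $C_\epsilon$,
$$v^\top Gv\le a,\qquad\mu\|v\|^2\le a,\qquad u^\top G^{-1}u\le(1+\mu/\nu)a\le ma.$$
Multiply (5.4) by $u^\top$ on the left and by $v$ on the right. The left side becomes $a-f$. We bound the three terms on the right in absolute value.

*First term.* The projector property gives $|u^\top(I-R_\sigma G)v|\le\sqrt m\,a$. This term is therefore at most $m^{-3/2}a$.

*Second term.* Average the first identity in (5.3) over $\tau$ and a uniform $i\in\tau$. When $\tau\setminus i$ is good, we have $1/(R_\tau)_{ii}\le2\nu/\theta$. Hence
$$0\preceq F-F'\preceq\frac2{\theta q}F+m^{-2}G^{-1}.$$
We also have $F-F'\preceq G^{-1}$. By Cauchy–Schwarz, this term is at most $\sqrt{2af/(\theta q)}+a/\sqrt m$.

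*Third term.* When $\tau\setminus i$ is good, $|(X_\tau)_{ii}|\le2\theta^2$. For fixed $i$, the probability that $i\in\tau$ and $\tau\setminus i$ is bad is at most $q/m^2$. Thus, for large $C_\epsilon$,
$$\mathbb E_\tau\|X_\tau v\|^2\le5\theta^4\frac qm\|v\|^2,\qquad\mathbb E_\tau\|R_\tau u\|^2\le\frac f\nu.$$
Since $\mu q/(\nu m)\le1/\theta$, this term is at most $\sqrt{5\theta^3af}\le\frac34\theta\sqrt{af}$.

For large $C_\epsilon$, the three bounds give $|a-f|\le\theta(a+\sqrt{af})$, and hence $|a-f|\le3\theta a$. With $t=1/(\mu+\nu)$, this means
$$(1-3\theta)(AA^\top+t^{-1}I)^{-1}\preceq F\preceq(1+3\theta)(AA^\top+t^{-1}I)^{-1}. \tag{5.5}$$

Now $\operatorname{tr}(GF)=q$ and $\nu\operatorname{tr}F\le(2\theta+m^{-2})q\le3\theta q$. The upper bound in (5.5) therefore gives
$$(1+3\theta)N(t)\ge\operatorname{tr}(AA^\top F)\ge(1-3\theta)q.$$
Finally, $\Pi_\tau\succeq A^\top R_\tau A$. The lower bound in (5.5), together with (3.4), yields
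$$\gamma_q^{\rm u}\ge(1-3\theta)\varphi(N(t))\ge\varphi\big((1-3\theta)N(t)\big)\ge\varphi((1-9\theta)q).\qquad\square$$

**Theorem 5.3.** *Consider left-invariant matrices with $m\to\infty$. Let $q\le m$ and $r\le d$ be positive integers with*
$$q=m^{\alpha+o(1)},\qquad r=m^{\beta+o(1)},\qquad0<\alpha\le1,\quad0\le\beta\le\alpha,$$
*and suppose that $s_r/s_1\to1$ in probability. Fix $c>1$ and put*
$$\Delta=\frac{2(1-\alpha)}{c-1}-\beta.$$

1. *If $\Delta<0$, then $\gamma_q^\star\le\gamma_{cq}^{\rm u}$ w.h.p. For $\beta=\alpha$, this is the range $c>2/\alpha-1$.*
2. *If $\Delta\ge0$, then for every fixed $\epsilon>0$, w.h.p. $\gamma_q^\star\le m^{\Delta+\epsilon}\gamma_{cq}^{\rm u}$.*

*Proof.* Replacing $r$ by $\min\{r,\lceil q/\log m\rceil\}$ preserves the assumptions and makes $r=o(q)$. Fix $1<c_1<c_2<c$. Theorem 5.2 gives $\gamma_{cq}^{\rm u}\ge\varphi(c_2q)$ w.h.p.; this inequality is trivial if $cq\ge m$.

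Apply Theorem 5.1 with $\kappa=c_1q$. Then
$$\Lambda=m^{2(1-\alpha)/(c_1-1)-\beta+o(1)}.$$
Taking $c_1$ close to $c$ proves the second claim. If $\Delta<0$, the same choice makes $\Lambda\to0$. By (3.4), w.h.p.
$$\gamma_q^\star\le\min\{1,(1+o(1))\varphi(c_1q+r)\}\le\varphi(c_2q)\le\gamma_{cq}^{\rm u}.\qquad\square$$

**Remark 5.1.** The spectral assumption concerns only the bottom of the spectrum. It holds with $\beta=\alpha$ for every fixed power law $s_j=(d+1-j)^{-a}$ with $a>0$ and $d\ge q$, by taking $r=\lceil q/\log m\rceil$. For $r=1$, it holds for every matrix.

**Remark 5.2.** Taking $r=1$ and $\kappa=4h$ in Theorem 5.1 bounds $\Lambda$ by an absolute constant. Since $h\ge\log m$, Theorem 5.2 and (3.4) then give
$$\gamma_q^\star\le\gamma^{\rm u}_{Cq\log(e^2m/q)}$$
with probability at least $1-4e^{-q}-1/m$. This holds for every left-invariant matrix and every $q$, with an absolute constant $C$.

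We now show that Theorem 5.3 cannot be improved when $\beta=\alpha<1$.

**Theorem 5.4.** *Let $q=m^{\alpha+o(1)}$ with $0<\alpha<1$. Fix $c\ge1$, $\omega>0$ and $c'>c$ with $\omega(c'-1)<2(1-\alpha)$. Put*
$$p=\lceil c'q\rceil,\qquad\delta^2=p\,m^{-1-\omega},\qquad A=[\Gamma_1\ \ \delta\Gamma_2],$$
*where $\Gamma_1\in\mathbb R^{m\times p}$ and $\Gamma_2\in\mathbb R^{m\times2q}$ are independent standard Gaussian matrices. Then $A$ is left-invariant, $s_{2q}/s_1\to1$ in probability, and w.h.p.*
$$\gamma_q^\star\ge\frac1{Cm\log m},\qquad\gamma_{cq}^{\rm u}\le\delta^2\log m.$$
*In particular, $\gamma_q^\star\ge m^{\omega-\alpha-o(1)}\gamma_{cq}^{\rm u}$ w.h.p. Moreover, w.h.p. the quantities of [1] satisfy $\eta\le\xi_\tau\le C\delta^2$ for every distribution of batch size $q$, every scaling $S$ and every batch $\tau$.*

*Proof.* The rows are independent centered Gaussian vectors with a common covariance, so $A$ is left-invariant. Since $p+2q=o(m)$, (F3) places $A^\top A$ between the two matrices $(1\pm o(1))\,m\operatorname{diag}(I_p,\delta^2I_{2q})$ w.h.p. This proves the spectral claim.

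*Uniform sampling.* Let $g$ be the last column of $\Gamma_2$, and let $|\tau|=q'=\lfloor cq\rfloor$. Then
$$\|\Pi_\tau e_n\|^2\le\delta^2g_\tau^\top(\Gamma_{1,\tau}\Gamma_{1,\tau}^\top)^{-1}g_\tau.$$
By (F3), the right side has mean $\delta^2q'/(p-q'-1)=O(\delta^2)$. Averaging over $\tau$ and applying Markov's inequality gives $\gamma^{\rm u}_{cq}\le\delta^2\log m$ w.h.p.

*A faster distribution.* Put $z=m^{-\omega}$, so that $\delta^2=zp/m$. Draw $y$ from the distribution in Lemma 4.4. Let $\mathbf P_1$ be the law of its support, with expected projector $\bar\Pi_1$. W.h.p. $\|\Gamma_2\|^2\le2m$, and then $\|A^\top y\|^2\le4zp$. The vector $A^\top y$ lies in the span of the sampled rows, so
$$\bar\Pi_1\succeq\frac{A^\top\Sigma A}{4zp},\qquad\Sigma=\mathbb E_y\,yy^\top.$$

The matrix $\Sigma$ has trace one. Its eigenvalues that are at least $1/(2m)$ therefore sum to at least $1/2$. Since $\|\Sigma\|_F^2\le(\log m)/m$, Cauchy–Schwarz shows that there are at least $m/(4\log m)$ of them.

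The matrix $\Gamma_2$ is independent of $\Sigma$, and $q=o(m/\log m)$. Applying (F3) on the corresponding eigenspace gives $\Gamma_2^\top\Sigma\Gamma_2\succeq I/(16\log m)$ w.h.p. For every $x=(x_1,x_2)\in\mathbb R^p\times\mathbb R^{2q}$, it follows that
$$\frac{\|x_2\|^2}{64m\log m}\le\|\bar\Pi_1^{1/2}(0,x_2)\|^2\le2x^\top\bar\Pi_1x+2\|x_1\|^2. \tag{5.6}$$

Let $\mathbf P_2$ be uniform on a fixed partition of $[m]$ into $L=\lceil m/q\rceil$ sets of size at most $q$, with expected projector $\bar\Pi_2$. By (F3) and a union bound, w.h.p. all these sets satisfy $\|A_\tau\|^2\le Cq$. As in [4], this gives $\bar\Pi_2\succeq A^\top A/(CqL)$, and hence
$$\|x_1\|^2\le Cx^\top\bar\Pi_2x. \tag{5.7}$$
By (5.6) and (5.7), the mixture $(\mathbf P_1+\mathbf P_2)/2$ has rate at least $1/(Cm\log m)$.

*The bounds of [1].* W.h.p. every row of $A$ has at most a fraction $C\delta^2$ of its squared norm in the last $2q$ coordinates. By (3.1), $\operatorname{tr}(A^\top D^2A)\le q$. Since $D$ is diagonal, the trace of $A^\top D^2A$ on these coordinates is at most $C\delta^2q$.

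The space $\operatorname{null}(A_\tau)$ meets this coordinate subspace in dimension at least $q$, and $A$ has full column rank. Therefore $\eta\le\xi_\tau\le C\delta^2$. □

**Remark 5.3.** Let $1<c<2/\alpha-1$. Taking $c'$ close to $c$ lets $\omega-\alpha$ approach the exponent $\Delta$ of Theorem 5.3 with $\beta=\alpha$. Both that exponent and the threshold $2/\alpha-1$ are therefore optimal. For $c=1$, any $\omega>0$ is allowed, so at equal batch sizes the gain can exceed any fixed power of $m$. By (3.2), these polynomial gains also hold for the mean-square convergence exponent.

## 6 Gaussian Test Matrices

The two-scale synthetic experiments in [1] use Gaussian matrices with rescaled rows and batches containing 10% to 50% of the equations. The following corollary gives the limiting optimal rate for such matrices when they are not asymptotically square.

**Corollary 6.1.** *Let $A$ be an $m\times n$ standard Gaussian matrix whose rows are multiplied by arbitrary nonzero numbers. Suppose that $n/m$ tends to a limit in $(0,\infty)\setminus\{1\}$ and that $q/\min\{m,n\}$ tends to a limit in $(0,1)$. Then, in probability, both $\gamma_q^\star$ and $\gamma_q^{\rm u}$ equal*
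$$\frac{q(\sqrt m-\sqrt n)^2}{(\sqrt{mn}-q)^2}+o(1).$$

*Proof.* Row scaling changes no projector, so we may take $A$ to be standard Gaussian. Put $r=\lceil m/\log m\rceil$. The Marchenko–Pastur law and the convergence of the smallest eigenvalue to its lower edge [21] show that $s_1$ and $s_r$ both equal $(1+o(1))(\sqrt m-\sqrt n)^2$.

If $\kappa/\min\{m,n\}$ tends to a limit in $(0,1)$, the Marchenko–Pastur equation shows that the root of $N(t)=\kappa$ is
$$t=(1+o(1))\frac{\kappa}{(m-\kappa)(n-\kappa)}.$$
Since $(m-\kappa)(n-\kappa)+\kappa(\sqrt m-\sqrt n)^2=(\sqrt{mn}-\kappa)^2$, we obtain
$$\varphi(\kappa)=\frac{\kappa(\sqrt m-\sqrt n)^2}{(\sqrt{mn}-\kappa)^2}+o(1).$$

Fix a small $\epsilon>0$. Theorem 5.1 with $\kappa=(1+\epsilon)q$ has $\Lambda=O(1/r)$. Together with Theorem 5.2, it gives w.h.p.
$$\varphi((1-\epsilon)q)\le\gamma_q^{\rm u}\le\gamma_q^\star\le(1+o(1))\varphi((1+\epsilon)q+r).$$
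Letting $\epsilon\to0$ completes the proof. □

**Remark 6.1.** For $n=4m$ and $q=m/2$, the optimal rate tends to $2/9$. Uniform sampling therefore attains the limiting optimal one-step factor $7/9$. By Lemma 3.1, no choice of $\mathbf P$ and $S$ brings the true asymptotic factor, or any of the three factors of [1], below $49/81-o(1)$.

## 7 Conclusions

For left-invariant systems with $q=m^{\alpha+o(1)}$ whose $q^{1-o(1)}$ smallest positive singular values are asymptotically equal, optimizing the batch-sampling distribution is asymptotically worth at most a factor $2/\alpha-1$ in batch size. This factor is sharp for $0<\alpha<1$. When batches contain a fixed fraction of the equations, learning is worth only $o(q)$ extra rows. Structured matrices such as the tomography matrices of [2] are not left-invariant, and our limits do not apply to them.

Three questions remain open. We have proved sharpness of Theorem 5.3 only for $\beta=\alpha$. The long-run mean-square exponent is determined here only within the factor of two in (3.2). Finally, Theorem 5.4 proves that a fast distribution exists but gives no efficient way to find it.
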